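\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\tilde{\bm X}}
\newcommand{\z}{\tilde{\bm z}}
\newcommand{\tm}{\tilde t_m}
\newcommand{\tS}{\tilde S}
\newcommand{\Lam}{\tilde\Lambda}

\title{From Violations to Losses:\\ a Short Proof of the Bertsimas--Boucher Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint whose parameters come from a regression model can be protected by enforcing it on an ellipsoid around the prediction. The main theorem of Bertsimas and Boucher (2025) gives two bounds on the resulting probability of violation: one in every dimension, and one in the limit of a law of large numbers. Its proof combines Fenchel duality, a sub-Gaussian tail bound, and a multivariate minimization. We derive both bounds from one pointwise inequality, which needs no concavity, independence, or tail assumption, and which removes their correction terms. For independent residuals, we also prove a nonasymptotic form of the second bound, with the optimal constant $\sqrt e$. Read as an exact inequality in all large dimensions, the second bound is true for identically distributed residuals, but false in general.
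\end{abstract}

\section{Introduction}

Suppose that the parameters $\bm y\in\R^m$ of a constraint $g(\bm y,\bm x)\le 0$ are unknown when the decision $\bm x$ is made, and that a model maps covariates $\bm X$ to a prediction $\hat{\bm y}(\bm X)$ and to positive scales $\hat{\bm\sigma}(\bm X)$. Given a radius $\rho>0$, the robust version of the constraint is:
\begin{equation}\label{robust}
g(\bm y,\bm x)\le 0\quad\text{for all $\bm y$ such that }
\left\|\frac{\bm y-\hat{\bm y}(\bm X)}{\hat{\bm\sigma}(\bm X)}\right\|\le\rho .
\end{equation}
The question is how often a decision satisfying \eqref{robust} fails for the true parameters.

One approach bounds the probability that the parameters leave the ellipsoid. Hong et al.\ (2021) \cite{hong} and Johnstone and Cox (2021) \cite{jc} calibrate the radius in this way. Another approach uses the structure of $g$. Ben-Tal and Nemirovski (2000) \cite{bn} treat linear constraints, and Bertsimas et al.\ (2021) \cite{bhp} treat concave ones. Their bounds decay like $e^{-\rho^2/2}$ in any dimension, but require the true center and scale of the parameters.

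Bertsimas and Boucher (2025) \cite[Theorem 3.2]{bb} extend the second approach to predicted centers and scales. Their proof is the only one we know of. It dualizes \eqref{robust} with a theorem of Ben-Tal et al.\ (2015) \cite{bhv}, and applies a bound from \cite{bhp}. It then eliminates the unknown variances by solving a minimization problem in $m$ variables, and ends with two applications of Jensen's inequality.

\subsection{Contributions}

We give a shorter proof, which uses no result from \cite{bhv,bb,bhp}.
\begin{enumerate}
\item We obtain both bounds in a few lines, by comparing the indicator of a violation with an exponential (Theorem \ref{general}).
\item For independent residuals, we prove versions of the second bound that hold for every $m$ (Theorem \ref{tailored}). The minimization is replaced by one use of the Cauchy--Schwarz inequality. Conditioning on the largest residual removes the sub-Gaussian assumption.
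\item We show that the second bound holds exactly as printed for large $m$ when the residuals share one fixed law, and that it can fail otherwise (Propositions \ref{iid} and \ref{false}).
\end{enumerate}

Section \ref{sec:statement} recalls the theorem and Section \ref{sec:proof} proves it. Section \ref{sec:literal}, which the proof does not need, examines the literal reading of the limit.

\subsection{Notations and Definitions}

We follow the notation of \cite{bb}. Vectors are bold, random quantities carry a tilde, division of vectors is entry-wise, and $\|\cdot\|$ is the Euclidean norm. All functions are measurable. The decision $\bm x$ is a function of $\X$, and $V=\{g(\tilde{\bm y},\bm x)>0\}$ is the event of a violation. The residuals are $\z=(\tilde{\bm y}-\hat{\bm y}(\X))/\hat{\bm\sigma}(\X)$, and we set:
\[
\tilde L_j=\tilde z_j^2,\qquad \tm=\max_{j\le m}\tilde L_j,\qquad
\tS=\sum_{j=1}^m\tilde L_j,\qquad \Lam=\E[\tS\mid\X],\qquad L=\E[\tS].
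\]
A fraction with denominator zero is read as $+\infty$. For $u\in(0,\infty]$, and for a random variable $\tilde u$ with values in that range, let:
\[
q(u)=\begin{cases}e^{-1/2}\left(\frac1u-\frac12\right)+e^{-2}-e^{-u},&u<2,\\ 0,&u\ge2,\end{cases}
\qquad\quad \epsilon(\tilde u)=\E[q(\tilde u)]-q(\E[\tilde u]).
\]

A variable $\tilde z$ with mean $\mu$ is \emph{sub-Gaussian} with variance proxy $K$ if $\E[e^{\theta\tilde z}]\le e^{\theta\mu+K\theta^2/2}$ for all $\theta\in\R$. It is \emph{strictly} sub-Gaussian if its variance is such a proxy. Bounded variables need not be strictly sub-Gaussian; see Arbel et al.\ (2020) \cite{amn}.

\section{Stating the Guarantee}\label{sec:statement}

Theorem 3.2 of \cite{bb} assumes that $\bm x$ satisfies \eqref{robust}, that $g(\cdot,\bm x)$ is concave with $\hat{\bm y}$ in the relative interior of its domain, and that the components of $\tilde{\bm y}$ are independent and sub-Gaussian given $\X$.\footnote{The other guarantee in that paper, Theorem 3.1, is the rank lemma of conformal prediction (Vovk et al.\ (2005) \cite{vovk}). Its standard proof is already short: among $N+1$ numbers, at most $N+1-i$ strictly exceed $i$ of the others, and each of $N+1$ exchangeable losses is equally likely to do so.} It asserts that:
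\begin{equation}\label{first}
\P(V)\le\E\left[\exp\left(-\frac12\left(\frac{\rho^2}{\tm}-m\right)\right)\right]+e^{m/2}\,\epsilon\left(\frac{\rho^2}{\tm}\right).
\end{equation}
It further asserts that, in a limit in $m$ where the weak law of large numbers holds, and for $\rho^2\ge L$:
\begin{equation}\label{second}
\P(V)\le\E\left[\exp\left(-\frac{\rho^2-L}{2\tm}\right)\right]+\epsilon\left(\frac{\rho^2-L}{\tm}\right).
\end{equation}
The last term is defined only when $\rho^2>L$.

The limit is not given a formal definition in \cite{bb}. In the proof, it means that a random total loss, which appears in a bound for finite $m$, is replaced by its mean $L$. We prove \eqref{second} in that sense, keeping the error of the replacement explicit. Proposition \ref{false} shows that this error cannot be discarded under the stated hypotheses alone.

\section{Deriving the Guarantee}\label{sec:proof}

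We first prove both bounds, with the law of large numbers applied to $\tS$. We then treat the case where it is applied to $\Lam$, as in the original proof.

\subsection{General Residuals}

\begin{theorem}\label{general}
Let $\bm x$ satisfy \eqref{robust}. For every function $g$ and every distribution of $(\X,\tilde{\bm y})$:
\begin{equation}\label{pointwise}
\P(V)\le\E\left[\exp\left(-\frac{\rho^2-\tS}{2\tm}\right)\right].
\end{equation}
Moreover, $\epsilon$ is nonnegative, and the following statements hold.
\begin{enumerate}
\item[(a)] Inequality \eqref{first} is true, even without its last term.
\item[(b)] Suppose that $\tilde\delta_m=\tS/L-1$ tends to $0$ in probability as $m\to\infty$. Then \eqref{second} is true up to this vanishing relative error in $L$, even without its last term:
\[
\P(V)\le\E\left[\exp\left(-\frac{\rho^2-(1+\tilde\delta_m)L}{2\tm}\right)\right].
\]
\end{enumerate}
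\end{theorem}

Notice that $\tilde\delta_m$ does not depend on the radius, the constraint, or the decision.

\begin{proof}
On $V$, the vector $\tilde{\bm y}$ lies outside the ellipsoid. Hence $\tS>\rho^2$, and the exponential in \eqref{pointwise} exceeds $1$. This proves \eqref{pointwise}. Substituting $\tS\le m\tm$ gives \eqref{first} without its last term, and substituting $\tS=(1+\tilde\delta_m)L$ gives (b).

It remains to check that $\epsilon\ge0$. The function $q$ is continuous and vanishes from $2$ on. Since $e^{3/2}>4$, we have for $0<u<2$:
\[
u^3q''(u)=2e^{-1/2}-u^3e^{-u}\ge 2e^{-1/2}-8e^{-2}>0,
\qquad q'(2^-)=e^{-2}-\tfrac14e^{-1/2}<0 .
\]
Thus $q$ is convex and nonnegative. Jensen's inequality gives $\epsilon(\tilde u)\ge0$ if $\E[\tilde u]<\infty$, and otherwise $\epsilon(\tilde u)=\E[q(\tilde u)]\ge0$.
\end{proof}

The proof explains why \eqref{first} needs no assumption: its right-hand side already bounds the probability of leaving the ellipsoid.

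\subsection{Bounds Tailored for Independent Residuals}

Under conditional independence, $\E[(\tS-\Lam)^2]\le\sum_j\E[\tilde L_j^2]$. The laws of large numbers for $\tS$ and for $\Lam$ are therefore equivalent when the residuals have uniformly bounded fourth moments and $L$ grows linearly in $m$. For finite $m$, however, replacing $\Lam$ by $L$ is the milder approximation. It is exact, for instance, when there are no covariates. The next theorem gives bounds in terms of $\Lam$.

\begin{theorem}\label{tailored}
Let $\bm x$ satisfy \eqref{robust}, with $g(\cdot,\bm x)$ concave. Suppose that the components of $\tilde{\bm y}$ are independent given $\X$, and that $\Lam<\infty$.
\begin{enumerate}
\item[(a)] With no further assumption:
\begin{equation}\label{sqrte}
\P(V)\le\sqrt e\;\E\left[\exp\left(-\frac{\rho^2-\Lam}{2\tm}\right)\right].
\end{equation}
\item[(b)] If the components are strictly sub-Gaussian given $\X$, then:
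\begin{equation}\label{conditional}
\P(V\mid\X)\le\exp\left(-\frac{\rho^2-\Lam}{2\max_j\E[\tilde L_j\mid\X]}\right).
\end{equation}
If in addition $\Lam=L<\rho^2$, then:
\begin{equation}\label{gap}
\P(V)\le\E\left[\exp\left(-\frac{\rho^2-L}{2\tm}\right)\right]
+\E\left[q\left(\frac{\rho^2-L}{2\tm}\right)\right]-q\left(\frac{\rho^2-L}{2\E[\tm]}\right).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) applies under the hypotheses stated in \cite{bb}. Part (b) is what the argument in \cite{bb} establishes, and it differs from their statement in two ways:
\begin{enumerate}
\item That argument inserts the variance proxy into the bias--variance decomposition of $\E[\tilde L_j\mid\X]$. It therefore needs strict sub-Gaussianity.
\item Its final step produces the correction term in \eqref{gap}, rather than the one printed in \eqref{second}. We make no claim about the printed term under the hypotheses of (b).
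\end{enumerate}

Both parts follow from one lemma. It uses the exponential Markov inequality on a half-space, as do Hoeffding (1963) \cite{hoeffding} and \cite{bn,bhp}, but it does not center the residuals.

\begin{lemma}\label{chernoff}
Let $\z$ have independent, square-integrable components. Let $C$ be a convex Borel set whose points all have norm greater than $\rho$. For $\tau>0$, set
$\kappa_j(\tau)=\sup_{\theta\in\R}\E\big[\exp\big((2\theta\tilde z_j-\theta^2-\E[\tilde z_j^2])/(2\tau)\big)\big]$. Then:
\begin{equation}\label{product}
\P(\z\in C)\le\exp\left(-\frac{\rho^2-\E\|\z\|^2}{2\tau}\right)\prod_{j=1}^m\kappa_j(\tau).
\end{equation}
Furthermore, $\kappa_j(\tau)\le1$ in each of two cases: \textup{(i)} $\tilde z_j^2\le\tau$ almost surely; \textup{(ii)} $\tilde z_j$ is strictly sub-Gaussian and $\E[\tilde z_j^2]\le\tau$.
\end{lemma}

\begin{proof}
We may assume that $C$ is nonempty. Let $\bm\theta$ be the point of least norm in its closure. Every $\bm z\in C$ satisfies $\bm\theta^\top\bm z\ge\|\bm\theta\|^2$, and so $2\bm\theta^\top\bm z-\|\bm\theta\|^2\ge\|\bm\theta\|^2\ge\rho^2$. Markov's inequality and independence give \eqref{product}.

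For the second claim, rescale so that $\tau=1$, drop the index $j$, and write $v=\E[\tilde z^2]\le1$. We must show that $\E[e^{\theta\tilde z-\theta^2/2}]\le e^{v/2}$ for every $\theta$.

(i) Let $b=\min(|\theta|,1)$. Then:
\begin{equation}\label{chain}
\E\big[e^{\theta\tilde z-\theta^2/2}\big]\le\E\big[e^{b|\tilde z|-b^2/2}\big]\le e^{b\sqrt v-b^2/2}\le e^{v/2}.
\end{equation}
The first step holds because $c\mapsto c|\tilde z|-c^2/2$ decreases for $c\ge1$. The second is Jensen's inequality for $s\mapsto e^{b\sqrt s}$, whose second derivative $b(b\sqrt s-1)e^{b\sqrt s}/(4s^{3/2})$ is nonpositive on $(0,1]$.

(ii) Let $\mu$ and $\sigma^2$ be the mean and variance, so that $\sigma^2+\mu^2=v\le1$. By Cauchy--Schwarz:
\[
\theta^2\sigma^2=\big((\theta-\mu)\sigma+\sigma\mu\big)^2\le(\theta-\mu)^2+\sigma^2=\theta^2-2\theta\mu+v.
\]
Hence $\E[e^{\theta\tilde z-\theta^2/2}]\le e^{\theta\mu+\theta^2\sigma^2/2-\theta^2/2}\le e^{v/2}$.
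\end{proof}

To reach unbounded residuals in part (a), we condition on the largest one. This is a classical device; see, for example, Darling (1952) \cite{darling}.

\begin{proof}[Proof of Theorem \ref{tailored}]
Condition on $\X$. Then $V=\{\z\in C\}$ for a set $C$ that is convex by the concavity of $g$, and whose points have norm greater than $\rho$ by \eqref{robust}.

(a) Let $\tilde J$ be the first index at which $\tilde L_j=\tm$. Condition further on $\tilde J=j$ and $\tilde z_j=r$. If $r=0$, then $\z=\bm 0\notin C$, so suppose that $r\ne0$. This conditioning restricts each other component separately: $\tilde L_i<r^2$ for $i<j$, and $\tilde L_i\le r^2$ for $i>j$. The components therefore remain independent, and all their squares are at most $r^2$. Conditioning a variable to lie below a threshold cannot increase its mean, so $\|\z\|^2$ now has mean at most $\Lam+r^2$. Case (i) of the lemma, with $\tau=r^2=\tm$, yields:
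\[
\P(V\mid\X,\tilde J,\tilde z_{\tilde J})\le\exp\left(-\frac{\rho^2-\Lam-\tm}{2\tm}\right)=\sqrt e\,\exp\left(-\frac{\rho^2-\Lam}{2\tm}\right).
\]
Taking expectations proves \eqref{sqrte}.

(b) Inequality \eqref{conditional} is case (ii) of the lemma with $\tau=\max_j\E[\tilde L_j\mid\X]$. If this $\tau$ is zero, then again $\z=\bm 0\notin C$.

The passage to \eqref{gap} is the Jensen step of \cite{bb}, which we include for completeness. Let $p(w)=q(1/w)$ and $\psi(w)=e^{-1/w}+p(w)$ for $w\ge0$. On $[0,\frac12]$, $p$ vanishes and $e^{-1/w}$ is convex. On $[\frac12,\infty)$, $\psi$ is affine and $e^{-1/w}$ is concave. At $\frac12$, the slopes of $p$ and $\psi$ both jump by $e^{-1/2}-4e^{-2}>0$. Thus $p$ and $\psi$ are convex. Put $\tilde w=2\tm/(\rho^2-L)$ and $\bar w=\E[\tilde w\mid\X]$. Since $\tau\le\E[\tm\mid\X]$:
\[
\P(V)\le\E[e^{-1/\bar w}]=\E[\psi(\bar w)]-\E[p(\bar w)]\le\E[\psi(\tilde w)]-p(\E[\tilde w]),
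\]
which is \eqref{gap}.
\end{proof}

The constant $\sqrt e$ is optimal. Take $m=1$, no covariates, $\hat y=0$, $\hat\sigma=1$, and $g(y,x)=y-\rho$ with $\rho<1$. If $\tilde y$ is Bernoulli with mean $\alpha<\rho^2$, then $\P(V)=\alpha$, while the expectation in \eqref{sqrte} equals $\alpha e^{-(\rho^2-\alpha)/2}$. Their ratio tends to $\sqrt e$ as $\alpha\to0$ and $\rho\to1$.

\section{Reading the Limit Literally}\label{sec:literal}

One could also read \eqref{second} as an exact inequality for all large $m$. This reading is correct in the classical setting of the law of large numbers.

\begin{proposition}\label{iid}
For every sub-Gaussian law $\nu$ on $\R$, there is an integer $m_0$ with the following property. Under the hypotheses of Theorem \ref{tailored}, if every $\tilde z_j$ has law $\nu$ given $\X$, then \eqref{second} holds for all $m\ge m_0$ and all $\rho^2\ge L$, even without its last term.
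\end{proposition}

\begin{proof}
If $\nu$ is a point mass, then $\tS=L\le\rho^2$ and $\P(V)=0$. Otherwise, it suffices to find $\tau>0$, depending only on $\nu$, with $\kappa_1(\tau)<1$ and $\P(\tilde L_1\ge\tau)>0$. Indeed, \eqref{product} and $\tm\ge\tilde L_1$ then give, for large $m$:
\[
\P(V)\le\kappa_1(\tau)^m e^{-\frac{\rho^2-L}{2\tau}}\le\P(\tilde L_1\ge\tau)\,e^{-\frac{\rho^2-L}{2\tau}}\le\E\left[\exp\left(-\frac{\rho^2-L}{2\tm}\right)\right].
\]
Let $\nu$ have mean $\mu$, second moment $v>\mu^2$, and variance proxy $K$. For $\tau>K$, maximizing a quadratic in $\theta$ gives $2\tau\log\kappa_1(\tau)\le\mu^2/(1-K/\tau)-v$. If $\nu$ has unbounded support, any large $\tau$ therefore works.

If the support is bounded, rescale so that the essential supremum of $|\tilde z_1|$ is $1$. Since $2\theta z-\theta^2=z^2-(z-\theta)^2$, the supremum defining $\kappa_1$ can be restricted to $|\theta|\le1$. It is thus attained, and continuous in $\tau$. Equality throughout \eqref{chain} would force $b=\sqrt v>0$, then $|\tilde z_1|$ to be constant by strict concavity, and then $\tilde z_1$ to have constant sign. Hence $\kappa_1(1)<1$, and any $\tau$ slightly below $1$ works.
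\end{proof}

The law of the residuals cannot be allowed to vary freely, either with $j$ or with $\X$.

\begin{proposition}\label{false}
There are instances satisfying all the hypotheses of Section \ref{sec:statement}, with $\tS/L\to1$ and $\Lam/L\to1$ in probability, in which $\P(V)$ exceeds the right-hand side of \eqref{second} by more than $0.01$ for all large $m$. This can happen with $\Lam=L$. It can also happen with strictly sub-Gaussian components.
\end{proposition}

\begin{proof}
In both examples $\hat\sigma_j=1$, the function $g$ is affine in $\bm y$, and \eqref{robust} follows from Cauchy--Schwarz.

For the first, take $m\ge2$, no covariates, and $\hat{\bm y}=\bm 0$. Let $\tilde y_1$ equal $10$ with probability $0.1$ and $0$ otherwise, and let $\tilde y_j=1$ for $j\ge2$. Then $\Lam=L=m+9$ and $|\tS-L|\le90$. Set:
\[
g(\bm y,\bm x)=\bm x^\top\bm y-\rho\|\bm x\|,\qquad \bm x=(10,1,\dots,1),\qquad \rho^2=m+89<\|\bm x\|^2 .
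\]
A violation occurs when $\tilde{\bm y}=\bm x$, so $\P(V)\ge0.1$. The ratio $(\rho^2-L)/\tm$ equals $0.8$ with probability $0.1$ and $80$ otherwise, so its mean exceeds $2$. Since $e^{-0.4}<0.671$ and $q(0.8)<0.141$, the right-hand side of \eqref{second} is:
\[
0.1\left(e^{-0.4}+q(0.8)\right)+0.9\,e^{-40}<0.082 .
\]

For the second, let $\X$ be uniform on $\{0,1\}^m$, and let $\tilde{\bm y}=2\X$ and $\hat{\bm y}=\bm x=\X$. Given $\X$, the components are constant, hence independent and strictly sub-Gaussian. Here $\tS=\Lam$ is binomial with mean $L=m/2$. Set $g(\bm y,\bm x)=\bm x^\top(\bm y-\bm x)-\rho\|\bm x\|$ and $\rho^2=m/2+\sqrt m$. Then $V=\{\tS>\rho^2\}$. By the central limit theorem, $\P(V)$ tends to the probability that a standard normal variable exceeds $2$, which is greater than $0.02$. Since $\tm\le1$, the right-hand side of \eqref{second} is at most $e^{-\sqrt m/2}$ for $m\ge4$.
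\end{proof}

\section{Conclusion}

Both bounds of Bertsimas and Boucher follow from the fact that a violation forces the total loss above $\rho^2$. Concavity and independence are needed only to replace that loss by its conditional mean, which one exponential Markov inequality accomplishes. When the conditional mean does not depend on the covariates, a modeler can use their second bound in any dimension and without tail assumptions, by dropping its correction term and multiplying by $\sqrt e$.

\end{document}
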